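\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathbf e}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lreg}{\lambda_{\mathrm{reg}}}
\newcommand{\call}{\mathsf c}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\conv}{conv}
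\DeclareMathOperator{\sgn}{sgn}

\title{The Complexity of Identifying a Hidden Linear Drift\\ from Marginal Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A drift driven by a hidden linear system can be fitted to a sequence of marginal
laws by optimising over the system and over couplings of adjacent marginals.
Mare\v{c}ek, Biffis, Langbridge and Shorten proved this programme NP-hard when
the state innovations are free and the drift basis grows with the grid. They left
open both the deterministic system and penalised innovations. We show that each
of their two restrictions can be removed. For every finite positive penalty on
the innovations, the programme is NP-hard with the \emph{fixed} basis $(1,x)$,
latent dimension two and a grid of seven atoms. In latent dimension ten it is
NP-hard even if the state only shifts the intercept of the drift. For the
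deterministic system, with latent dimension $d$, basis dimension $q$ and input
length $L$, we give an exact algorithm running in time $L^{\mathcal O(dq)}$. We
show that this case is strongly NP-complete already at $d=1$, and that under the
Exponential Time Hypothesis the exponent must be linear in $q$. Free innovations
also admit a polynomial algorithm when $q$ is fixed. For a fixed basis and latent
dimension, therefore, the two extreme values of the penalty are tractable,
although every intermediate value can be hard. The algorithms rest on a closed
form for the penalised transport cost.
\end{abstract}

When a population is sampled afresh at each date, its drift has to be inferred
from the way the marginal law moves. \citet{MBLS} model that drift as the output
of a hidden linear system. They estimate the system together with couplings of
consecutive marginals, penalising any discrepancy between the modelled drift and
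the mean increments of the couplings. A weight $\lambda_w$ on the state
innovations interpolates between an unconstrained state, at $\lambda_w=0$, and a
deterministic one, at $\lambda_w=\infty$. The resulting programme is not convex.
For which models can it nevertheless be solved efficiently?

Their Theorem~4.1 proves NP-hardness in latent dimension one under two
conditions: $\lambda_w=0$, and a basis whose dimension grows with the grid. Under
the first the dynamics play no part, and under the second the drifts form an
arbitrary matrix of rank one, so that the hardness of $\ell^1$ rank-one
approximation \citep{GV} applies. Their Remark~S.2 and Appendix~J list what
remains: the deterministic system at fixed latent dimension, the range
$0<\lambda_w<\infty$, the bilinear model with basis $(1,x)$, and the drift
constraint imposed exactly.

We obtain results in all four cases; Table~\ref{tab:main} summarises them.
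Theorem~\ref{thm:fixed} proves hardness with the latent dimension, the basis and
the number of atoms all fixed, so that only the horizon and the precision of the
data grow. Theorems~\ref{thm:det} and~\ref{thm:poly} settle the deterministic
system at fixed latent dimension: it is NP-hard in general and polynomial for
every fixed basis, whether the drift constraint is penalised or exact.

\begin{table}[h]
\centering\small
\caption{Complexity of the complete programme, by basis dimension $q$, latent
dimension $d$ and innovation weight $\lambda_w$.}
\label{tab:main}
\begin{tabular}{lccc}
\toprule
 & $\lambda_w=0$ & $0<\lambda_w<\infty$ & $\lambda_w=\infty$\\
\midrule
$q$ and $d$ fixed & polynomial & NP-hard at $d=q=2$ & polynomial\\
 & Theorem~\ref{thm:poly}(ii) & Theorem~\ref{thm:fixed} & Theorem~\ref{thm:poly}(i)\\[4pt]
$q$ growing, $d=1$ & NP-hard & NP-hard & strongly NP-complete\\
 & \citet{MBLS} & Remark~\ref{rem:scope} & Theorem~\ref{thm:det}\\
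\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
That a single non-convex direction can cause NP-hardness goes back to
\citet{PV} and \citet{Matsui}. From them we borrow the device of a convex object
which touches a parabola only at the encodings of discrete choices. Recent
versions concern linear programmes with one parameter in the constraint matrix
\citep{BGP,BCLL} and quadratic programmes over a box \citep{StQP}.
\citet{AH} prove parameterised lower bounds for quadratic problems whose number
of negative directions grows. Convex programmes with one parameter can have
exponentially long solution paths \citep{GJM}, and \citet{LLY} make such a
programme iterate a tent map, as we also do. In those reductions the constraint
matrix or the quadratic form is designed for the instance. In
Theorem~\ref{thm:fixed} the quadratic form comes from a time-invariant system of
fixed order, which the optimiser chooses. In Theorem~\ref{thm:det} the basis
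carries no information, and every linear constraint has to come from the
marginals. Once the couplings are fixed, our problem is a robust Kalman smoothing
problem \citep{ABP} with unknown parameters; \citet{JZA} treat the smooth
analogue by local methods. Our closed form combines the description of
barycentric transport on the line by the convex order \citep{GRSST} with the
level-set method for separable minimisation over base polytopes
\citep[Ch.~8]{Bach}.

\section{Setting}\label{sec:setting}

The data are a grid $x_1<\dots<x_N$, a single chain of probability vectors
$\mu_0,\dots,\mu_K$ on it, and scalar inputs $u_0,\dots,u_{K-1}$, all rational.
Put $S=(x_N-x_1)^2$ and $C_{ij}=(x_i-x_j)^2/S$. For a coupling
$P\in\Pi(\mu,\nu)$ let $D(P)_i=\sum_jP_{ij}(x_j-x_i)$. Given a drift weight
$\lambda\in(0,\infty]$, the price of the drift vector $b\in\R^N$ at step $k$ is
\begin{equation}\label{eq:F}
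F_k(b)=\min_{P\in\Pi(\mu_k,\mu_{k+1})}\ \inner CP+\lambda\,\|D(P)-\mu_k\odot b\|_1 .
\end{equation}
Here $\odot$ is the entrywise product, and we call the norm the \emph{slack}. At
$\lambda=\infty$ the slack must vanish.

The hidden state $z_k\in\R^d$ obeys
\begin{equation}\label{eq:state}
z_0=0,\qquad z_{k+1}=Az_k+\ee_du_k+w_k,\qquad A=\comp(a),\quad a\in\mathcal B,
\end{equation}
where $(Az)_j=z_{j+1}$ for $j<d$ and $(Az)_d=-\sum_ja_jz_{d+1-j}$. The drift is
read from the state in one of two ways:
\[
b_k(x)=\varphi(x)^\top Hz_k\quad\text{(\emph{bilinear})},\qquad
b_k(x)=\alpha+\beta x+c^\top z_k\quad\text{(\emph{intercept-shift})},
\]
with $\varphi$ a given basis of $q$ functions. The parameter $\Theta$ is $(a,H)$
or $(a,c,\alpha,\beta)$. After minimisation over the couplings, programme~(10) of
\citet{MBLS} has the value
\begin{equation}\label{eq:opt}
\OPT=\inf_{\Theta,\,w}\ \sum_{k=0}^{K-1}F_k(b_k)+\lreg\|\Theta\|^2+\lambda_w\sum_k\|w_k\|^2 ,
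\end{equation}
with $w\equiv0$ when $\lambda_w=\infty$. The \emph{decision problem} asks whether
$\OPT\le V$ for a given rational $V$. We write $L$ for the binary length of an
instance.

\begin{assumption}[Admissible dynamics]\label{ass:B}
$\mathcal B\subset\R^d$ is a bounded rational polytope with the origin in its
interior. If $d=1$, then $\mathcal B\subset(-1,1)$.
\end{assumption}

A sufficiently fine rational discretisation of the acquiescent set used by
\citet{MBLS} has these properties. The hardness theorems hold for every fixed
such $\mathcal B$. In the algorithms $\mathcal B$ is part of the input.

\section{The transport term in closed form}\label{sec:transport}

The function $F_k$ is the value of a parametric linear programme, and such a
value may have exponentially many pieces even along a line. Fixing the dimension
of $\Theta$ therefore does not by itself give an efficient algorithm. What gives
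one is the following formula. Write $M_2(\mu)$ for the second moment of $\mu$,
and $\call_\nu(s)=\int(x-s)_+\,d\nu(x)$.

\begin{proposition}[Closed form]\label{prop:closed}
Let $\lambda<\infty$, $\mu=\mu_k$, $\nu=\mu_{k+1}$, $\omega=\lambda S/2$ and
$t_i=x_i+b_i$. Define
\[
\Psi_{\tau,j}(b)=\sum_{i:\,x_i>\tau+\omega}\mu[i](t_i-x_j)
+\sum_{i:\,|x_i-\tau|<\omega}\mu[i](t_i-x_j)_+-\call_\nu(x_j).
\]
Then
\begin{equation}\label{eq:closed}
\begin{aligned}
S\,F_k(b)={}&M_2(\nu)-M_2(\mu)-2\sum_ix_i\mu[i]b_i\\
&+2(x_1-\omega)\sum_i\bigl(\mu[i]t_i-\nu[i]x_i\bigr)
+2\int_{x_1-\omega}^{x_N+\omega}\max_{1\le j\le N}\Psi_{\tau,j}(b)\,d\tau .
\end{aligned}
\end{equation}
\end{proposition}

The integrand changes only at the points $x_i\pm\omega$. Thus $F_k$ is an affine
function plus fewer than $2N$ maxima, each of $N$ explicit terms. The proof is in
Appendix~\ref{app:transport}.

\section{Complexity of the complete problem}\label{sec:complexity}

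\subsection{Penalised innovations: hardness for a fixed basis}

\begin{theorem}[Fixed basis]\label{thm:fixed}
Fix rational $\lambda,\lambda_w\in(0,\infty)$ and let $\lreg=0$. The decision
problem is NP-hard on equally spaced grids of seven atoms in each of the
following models:
\begin{itemize}
\item[\textup{(a)}] the bilinear model with $\varphi(x)=(1,x)^\top$ and $d=2$;
\item[\textup{(b)}] the bilinear model with $\varphi\equiv1$ and $d=10$;
\item[\textup{(c)}] the intercept-shift model with $d=10$.
\end{itemize}
\end{theorem}

The reduction, in Appendix~\ref{app:fixed}, is from \textsc{Partition}. Two large
impulses confine $\Theta$ to a short segment, parametrised by a scalar $t$.
One-sided constraints on later outputs then force innovations whose least energy
lies above a parabola in $t$. Up to a negligible error, it touches the parabola
only when $n$ folds $t\mapsto|t|-\gamma_i$ send $t$ to zero, that is, at the
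signed sums of the $\gamma_i$. We install two such blocks and cancel both
parabolas with a single observation whose cost is concave in $t$. What is left
detects whether two sets of signed sums meet.

\subsection{The deterministic system: hardness in latent dimension one}

\begin{theorem}[Deterministic system]\label{thm:det}
Let $d=1$, $\lambda_w=\infty$ and $\lreg=0$, and fix a positive rational
$\lambda$ or $\lambda=\infty$. In the bilinear model the decision problem is
strongly NP-complete, and it is W[1]-hard with parameter $q$. Unless the
Exponential Time Hypothesis fails, it cannot be solved in time $f(q)L^{o(q)}$ for
any computable $f$. These statements hold for equally spaced grids and for a
basis of indicators of disjoint pairs of atoms.
\end{theorem}

The proof, in Appendix~\ref{app:det}, is a reduction from \textsc{Clique}. The
convex order between adjacent marginals imposes linear inequalities of our choice
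on $H$, and the first three states $1,t,t^2$ place a point on a parabola. The
hard question is whether the marginals can be matched with no slack at all.

Fixing the couplings in advance, as \citet{MBLS} do, could not prove this
theorem. With the couplings fixed, the fit for a given pole $t$ separates into
$q$ weighted medians. Each is attained at one of polynomially many rational
functions of $t$, and the remaining univariate problem is polynomial. The
hardness here comes from the freedom of the couplings.

\subsection{The two endpoints: polynomial algorithms for a fixed basis}

\begin{theorem}[Polynomial cases]\label{thm:poly}
Let the grid, the marginals and the inputs be arbitrary.
\begin{itemize}
\item[\textup{(i)}] If $\lambda_w=\infty$, then for all $\lambda\in(0,\infty]$
and $\lreg\ge0$ the decision problem is solvable in time $L^{\mathcal O(dq)}$ in
the bilinear model and $L^{\mathcal O(d)}$ in the intercept-shift model.
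\item[\textup{(ii)}] If $\lambda_w=\lreg=0$ and $\lambda<\infty$, then for each
fixed $q$ the decision problem in the bilinear model is solvable in polynomial
time, whatever $d$ is.
\end{itemize}
\end{theorem}

Both parts follow from Proposition~\ref{prop:closed} and real algebraic geometry
in few variables (Appendix~\ref{app:poly}). Part~(i) includes the programme which
\citet{MBLS} solve by branch and bound in their experiments. By
Theorem~\ref{thm:det}, the linear dependence of its exponent on $q$ is optimal
under the Exponential Time Hypothesis.

\begin{remark}[Scope]\label{rem:scope}
Theorem~\ref{thm:fixed} asserts ordinary, not strong, NP-hardness: the masses,
the inputs and the grid spacing have polynomially many bits, and the gap is
exponentially small. Both hardness theorems take $\lreg=0$, as does the theorem
of \citet{MBLS}. The lower middle entry of Table~\ref{tab:main} needs no new
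reduction. Their instances have $u\equiv0$, so replacing $(z,w,H)$ by
$(\epsilon z,\epsilon w,H/\epsilon)$ and letting $\epsilon\downarrow0$ shows that
the infimum is the same for every finite $\lambda_w$.
\end{remark}

\section{Conclusion}

Neither free innovations nor a growing basis is necessary for the identification
of the drift to be NP-hard. For the deterministic system at fixed latent
dimension, the dimension of the basis governs the exponent of the running time.
With penalised innovations, six unknown parameters and seven atoms already
suffice for hardness. For $0<\lambda_w<\infty$ we have not settled the case of a
fixed basis with $d=1$, nor found the least $d$ at which the intercept-shift
model is hard.

\appendix

\section{Proofs: the transport term}\label{app:transport}

Auxiliary notation is local to each appendix. Expanding the square shows, as in
\citet[Appendix~T]{MBLS}, that every $P\in\Pi(\mu,\nu)$ satisfies
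\begin{equation}\label{eq:cost}
S\inner CP=M_2(\nu)-M_2(\mu)-2\sum_ix_iD(P)_i .
\end{equation}
Put $y_i(P)=\sum_jP_{ij}x_j$. For $I\subseteq[N]=\{1,\dots,N\}$,
\begin{equation}\label{eq:tail}
g(I):=\max_P\sum_{i\in I}y_i(P)=\min_j\bigl\{x_j\,\mu(I)+\call_\nu(x_j)\bigr\}.
\end{equation}
Indeed, the inequality $x\le x_j+(x-x_j)_+$ gives ``$\le$''. Equality holds when
the rows in $I$ receive the uppermost mass $\mu(I)$ of $\nu$ and $x_j$ is the
corresponding quantile. For a nested family of sets, one coupling attains all the
maxima at once: order the rows so that each set is an initial segment, and hand
out the mass of $\nu$ from the top.

\paragraph{Proof of Proposition~\ref{prop:closed}.}
We have $D(P)_i-\mu[i]b_i=y_i(P)-\mu[i]t_i$. By \eqref{eq:cost}, $SF_k(b)$ equals
the first line of \eqref{eq:closed} plus $2J$, where
\[
J=\min_P\ \max_{s:\,|s_i-x_i|\le\omega}\ \sum_is_i\bigl(\mu[i]t_i-y_i(P)\bigr).
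\]
The expression is affine in each of $P$ and $s$, and both range over polytopes,
so the minimum and the maximum may be exchanged. Let
$\Psi(I)=\sum_{i\in I}\mu[i]t_i-g(I)$, $\tau_0=x_1-\omega$ and
$\tau_1=x_N+\omega$. Write $s_i=\tau_0+\int_{\tau_0}^{\tau_1}\one\{s_i>\tau\}\,d\tau$.
The level sets of $s$ are nested and $\sum_iy_i(P)$ does not depend on $P$. Hence
\begin{equation}\label{eq:levels}
J=\tau_0\Psi([N])+\max_s\int_{\tau_0}^{\tau_1}\Psi(\{i:s_i>\tau\})\,d\tau .
\end{equation}
Disregard the finitely many $\tau$ of the form $x_i\pm\omega$. Call $I$
\emph{admissible at $\tau$} if
\[
\{i:x_i>\tau+\omega\}\subseteq I\subseteq\{i:x_i>\tau-\omega\}.
\]
Every level set in \eqref{eq:levels} is admissible. Let $I_\tau$ be an admissible
maximiser of $\Psi$ of largest cardinality.

These maximisers are nested, by the argument of \citet{Topkis}. By
\eqref{eq:tail}, $g(I)$ is a concave function of $\mu(I)$, so $\Psi$ is
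supermodular. For $\tau<\tau'$, the set $I_\tau\cup I_{\tau'}$ is admissible at
$\tau$ and $I_\tau\cap I_{\tau'}$ is admissible at $\tau'$. Therefore
\[
\Psi(I_\tau\cup I_{\tau'})\ge\Psi(I_\tau)+\Psi(I_{\tau'})-\Psi(I_\tau\cap I_{\tau'})\ge\Psi(I_\tau),
\]
which forces $I_{\tau'}\subseteq I_\tau$. The vector
$s_i=\tau_0+\int_{\tau_0}^{\tau_1}\one\{i\in I_\tau\}\,d\tau$ thus satisfies
$|s_i-x_i|\le\omega$ and has level sets $I_\tau$ for almost every $\tau$. So the
maximum in \eqref{eq:levels} may be taken inside the integral. Finally,
\[
\Psi(I)=\max_j\Bigl\{\sum_{i\in I}\mu[i](t_i-x_j)-\call_\nu(x_j)\Bigr\},
\]
and for fixed $j$ the maximum over admissible $I$ is $\Psi_{\tau,j}(b)$. \qed

\paragraph{The exact constraint.}
Let $\eta$ be the image of $\mu$ under $x_i\mapsto t_i$. By the theorem of
\citet{Strassen}, a martingale coupling of $\eta$ and $\nu$ exists if and only if
\begin{equation}\label{eq:strassen}
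\eta\text{ and }\nu\text{ have the same mean, and }\call_\eta\le\call_\nu\text{ on }\R .
\end{equation}
Equivalently, some $P\in\Pi(\mu,\nu)$ has zero slack. It suffices to test the
inequality at the grid points. Between them $\call_\nu$ is affine and
$\call_\eta$ is convex. To the left and right of the grid, $\call_\nu$ has slopes
$-1$ and $0$, while the slopes of $\call_\eta$ lie in $[-1,0]$.

The next lemma is a version, for arbitrary marginals, of the pinning step of
\citet[Appendix~S]{MBLS}.

\begin{lemma}[Small drift weight]\label{lem:pin}
On a grid of consecutive integers with $\lambda\le1/S$, the monotone coupling
$P^\star$ attains the minimum in \eqref{eq:F} for every $b$.
\end{lemma}

\begin{proof}
For a coupling $P$ put $R_l=\sum_{i>l}(D(P^\star)_i-D(P)_i)$. Then $R_0=R_N=0$,
and $R_l\ge0$ because $P^\star$ attains \eqref{eq:tail} on the sets $\{i>l\}$. By
\eqref{eq:cost} and summation by parts,
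$\inner CP-\inner C{P^\star}=\frac2S\sum_lR_l$. The two slacks differ by at most
$\|D(P)-D(P^\star)\|_1\le2\sum_lR_l$.
\end{proof}

\section{Proof of the hardness theorem for a fixed basis}\label{app:fixed}

\textsc{Partition} asks whether positive integers $s_0,\dots,s_{n-1}$ admit signs
with $\sum_i\pm s_i=0$; it is NP-complete \citep{Karp}. Let $\ell\ge n$ be the
length of the instance, $\bar s=\sum_is_i$ and $M=2\cdot3^n\bar s$. We shall
choose three small rationals $\delta$, $1/U$ and $\sigma$, in that order, each of
$\mathcal O(\ell)$ bits. Constants in $\mathcal O(\cdot)$ do not depend on the
instance. The letter $\Gamma$ denotes a bound of the form $2^{\mathcal O(\ell)}$
which may change from line to line and does not depend on $\delta,U,\sigma$.

Steps~1--3 concern a one-parameter family of systems with hard constraints on the
outputs. Step~4 forces an arbitrary system into that family, and Step~5 produces
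the marginals.

\paragraph{The nominal systems.}
Let $A_0=\comp(0)$ and $|t|\le M\delta$. The nominal system is \eqref{eq:state}
with $A=A_0$ and output $y_k=(y_k^+,y_k^-)=G(t)z_k$. In case~(a),
\[
G(t)=\begin{pmatrix}1&1+t\\-1&1-t\end{pmatrix}.
\]
In cases~(b) and~(c), both rows of $G(t)$ equal
\[
c(t)^\top=\bigl(1,\ t,\ 0,\ 0,\ 0,\ \tfrac15,\ \tfrac14,\ \tfrac13,\ -\tfrac12,\ 1\bigr),
\]
and we also write $y_k$ for the common value of $y_k^\pm$. For $k\ge d$,
\[
z_{k,j}=u_{k-1-d+j}+\sum_{i=j}^dw_{k-1-i+j,\,i}.
\]
Each output thus depends only on the preceding $d$ inputs and innovations. For
affine functions of $w$, let $\inner\cdot\cdot$ be the Euclidean inner product of
their linear parts. Then
\begin{equation}\label{eq:gram}
\inner{z_{k,j}}{z_{k',j'}}=\bigl(d+1-\max\{j,j'\}\bigr)\,\one\{k+j=k'+j'\}.
\end{equation}

\paragraph{Step 1: a ladder of outputs.}
A \emph{ladder} consists of signed outputs $Y_i^\pm$, $0\le i\le n$, and one or
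two non-zero inputs. It starts at a time $k_0\ge2d$.
\begin{itemize}
\item In case~(a), $Y_i^\pm=y^\pm_{k_0+i}$ and $u_{k_0-1}=1$.
\item In cases~(b) and~(c), let $k_{i+1}-k_i$ be $6$ for even $i$ and $8$ for odd
$i$. Put $Y_i^+=y_{k_i}$, $Y_i^-=(-1)^iy_{k_i+1}$, $u_{k_0-9}=1$ and
$u_{k_0-8}=-1$.
\end{itemize}
The parameter $t$ multiplies only $z_{k,2}$. Hence in every case
\[
Y=\bar Y+t\,(1,-1,0,\dots,0)^\top+W(t)w ,
\]
where $\bar Y$ has bounded rational entries independent of $t$, and the first two
coordinates are $Y_0^+$ and $Y_0^-$. Let $\Sigma(t)=W(t)W(t)^\top$.

Pass to the half-sums $(Y_i^++Y_i^-)/2$ and the half-differences
$(Y_i^+-Y_i^-)/2$. We claim that at $t=0$ these are pairwise orthogonal, except
for the half-sum at $i$ and the half-difference at $i+1$. In case~(a) they are
$z_{k_0+i,2}$ and $z_{k_0+i,1}$. The claim is then \eqref{eq:gram}, and each
exceptional pair has Gram matrix
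$\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$.

In the other cases,
$\varrho_l:=\inner{y_k}{y_{k+l}}=\sum_j(11-j-l)\,c_j(0)\,c_{j+l}(0)$. This gives
\[
\varrho_0=\tfrac{737}{60},\qquad\varrho_1=-\tfrac{23}{60},\qquad
(\varrho_5,\dots,\varrho_9)=(1,1,1,-1,1),\qquad\varrho_l=0\quad(l\ge10).
\]
The inner products between $(y_{k_i},y_{k_i+1})$ and the next such pair form the
matrix $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ for even $i$
and $\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$ for odd $i$.
More distant pairs are orthogonal. Within a pair, the sum is orthogonal to the
difference. With the signs $(-1)^i$ the claim follows, and the exceptional Gram
matrices are
\[
\begin{pmatrix}119/20&1\\1&119/20\end{pmatrix}\ \ (i\text{ even}),\qquad
\begin{pmatrix}19/3&-1\\-1&19/3\end{pmatrix}\ \ (i\text{ odd}).
\]

Consequently, for a vector with coordinates $\zeta_i^\pm=m_i\pm e_i$,
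\begin{equation}\label{eq:form}
\begin{gathered}
\zeta^\top\Sigma(0)^{-1}\zeta=h_0e_0^2+\sum_{i<n}Q_i(m_i,e_{i+1})+f_nm_n^2,\\
Q_i(m,e)=f_im^2-2g_ime+h_{i+1}e^2 .
\end{gathered}
\end{equation}
The coefficients come from a fixed finite set of rationals. Each $Q_i$ is
positive definite, $g_i\ne0$, and $h_0,f_n>0$. In particular the least eigenvalue
of $\Sigma(0)$ is bounded below by a positive constant. The matrix $\Sigma(t)$
has bounded bandwidth, so $\|\Sigma(t)-\Sigma(0)\|=\mathcal O(|t|)$. For small
$M\delta$ it follows that
\begin{equation}\label{eq:energy}
\min\{\|w\|^2:W(t)w=\zeta\}=\zeta^\top\Sigma(t)^{-1}\zeta
=\bigl(1+\mathcal O(|t|)\bigr)\,\zeta^\top\Sigma(0)^{-1}\zeta .
\end{equation}

\paragraph{Step 2: the ladder folds.}

\begin{lemma}\label{lem:fold}
Let $\gamma_0,\dots,\gamma_{n-1}$ be positive rationals with
$\gamma_i\ge\sum_{j>i}\gamma_j$ and $\sum_i\gamma_i\le M\delta$. Let $Z(\gamma)$
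be the set of signed sums $\sum_i\pm\gamma_i$. One can compute in polynomial time
lower bounds for the $Y_i^\pm$ with $i<n$, and prescribed values for $Y_n^\pm$,
all within $\Gamma\delta$ of the corresponding entries of $\bar Y$, with the
following property. For $|t|\le M\delta$, the least $\|w\|^2$ compatible with
them is within $\Gamma\delta^3$ of
\[
\kappa t^2+v_\gamma+\Delta_\gamma(t).
\]
Here $\kappa$ and $v_\gamma$ are rationals computable in polynomial time,
$0<\kappa=\mathcal O(1)$ does not depend on $\gamma$, and
$|v_\gamma|\le\Gamma\delta^2$. The function $\Delta_\gamma$ vanishes on
$Z(\gamma)$ and satisfies $\Delta_\gamma(t)\ge\dist(t,Z(\gamma))^2/\Gamma$.
\end{lemma}

\begin{proof}
Put $\kappa_n=0$ and, for $i=n-1,\dots,0$,
\[
\eta_i=h_{i+1}+\kappa_{i+1},\qquad r_i=g_i/\eta_i,\qquad\kappa_i=f_i-g_i^2/\eta_i .
\]
By induction, $0<f_i-g_i^2/h_{i+1}\le\kappa_i\le f_i$. Thus $\eta_i$, $|r_i|$ and
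$\kappa_i$ lie between positive constants for $i<n$. They have $\mathcal O(n)$
bits, since the recursion is linear-fractional with coefficients from a fixed
finite set. They are chosen so that
\[
Q_i(m,e)=\kappa_im^2-\kappa_{i+1}e^2+\eta_i(e-r_im)^2 .
\]
Let $\pi_0=1+\kappa_0/h_0$, $\pi_{i+1}=|\pi_i|/r_i$ and $\kappa=\kappa_0/\pi_0$.
Then $1/\Gamma\le|\pi_i|\le\Gamma$.

Since $Q_i$ is non-degenerate, a translation of its argument produces any desired
linear term. So there are rationals $\bar m_i,\bar e_{i+1}$ of modulus at most
$\Gamma\delta$, and $v_i$ of modulus at most $\Gamma\delta^2$, with
\[
Q_i(m+\bar m_i,\,e+\bar e_{i+1})=\kappa_im^2-\kappa_{i+1}e^2
+\eta_i\bigl(e-r_im+\gamma_i/\pi_{i+1}\bigr)^2+v_i .
\]
Set $\bar e_0=\bar m_n=0$ and $v_\gamma=\sum_iv_i$. Introduce coordinates $(m,e)$
by
\[
Y_i^\pm=\bar Y_i^\pm+(\bar m_i+m_i)\pm(\bar e_i+e_i).
\]
Impose $Y_i^\pm\ge\bar Y_i^\pm+\bar m_i\pm\bar e_i$, with equality at $i=n$. These
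constraints say that
\begin{equation}\label{eq:cone}
m_i\ge|e_i|\quad(i<n),\qquad m_n=e_n=0 .
\end{equation}
The vector $\zeta=W(t)w$ has half-difference $e_0-t$ at $i=0$. Substitute into
\eqref{eq:form}, telescope, and complete the square in
$h_0(e_0-t)^2+\kappa_0e_0^2$. This gives
\begin{equation}\label{eq:defect}
\begin{aligned}
\zeta^\top\Sigma(0)^{-1}\zeta-\kappa t^2-v_\gamma={}&(h_0+\kappa_0)(e_0-t/\pi_0)^2
+\sum_{i<n}\kappa_i(m_i^2-e_i^2)\\
&+\sum_{i<n}\eta_i\bigl(e_{i+1}-r_im_i+\gamma_i/\pi_{i+1}\bigr)^2 .
\end{aligned}
\end{equation}
Let $\Delta_\gamma(t)$ be the minimum of the right-hand side under
\eqref{eq:cone}. Taking $m=e=0$ shows that $\Delta_\gamma(t)\le\Gamma\delta^2$, so
\eqref{eq:energy} gives the stated error.

Every term on the right of \eqref{eq:defect} is non-negative under
\eqref{eq:cone}. Put $t_i=\pi_ie_i$. All the terms vanish exactly when
$m_i=|e_i|$ and
\begin{equation}\label{eq:tent}
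t_0=t,\qquad t_{i+1}=|t_i|-\gamma_i\quad(i<n),\qquad t_n=0 .
\end{equation}
If $t_i$ is a signed sum of $\gamma_i,\dots,\gamma_{n-1}$, then
$|t_i|-\gamma_i$ is a signed sum of $\gamma_{i+1},\dots,\gamma_{n-1}$, because
$\gamma_i\ge\sum_{j>i}\gamma_j$. So \eqref{eq:tent} is solvable for
$t\in Z(\gamma)$, and $\Delta_\gamma$ vanishes there.

For general $t$, use $(m_i-|e_i|)^2\le m_i^2-e_i^2$. At a minimiser, each equation
of \eqref{eq:tent} then holds up to $\Gamma\sqrt{\Delta_\gamma(t)}$. Unwinding
$t_i=\pm(\gamma_i+t_{i+1})$ from $i=n-1$ down to $0$ adds these errors, and gives
$\dist(t,Z(\gamma))\le\Gamma\sqrt{\Delta_\gamma(t)}$.
\end{proof}

\paragraph{Step 3: cancelling the parabola.}
Take two ladders, with
\[
\gamma_i=\delta\bar s\,3^{n-i}\qquad\text{and}\qquad\gamma_i'=\gamma_i+\delta s_i .
\]
Both sequences satisfy the hypotheses of Lemma~\ref{lem:fold}. Distinct sign
vectors give values of $\sum_i\pm3^{n-i}$ at least $6$ apart, whereas
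$|\sum_i\pm s_i|\le\bar s$. A common point of $Z(\gamma)$ and $Z(\gamma')$ must
therefore use the same signs in both. So one exists if and only if the
\textsc{Partition} instance is positive. Both sets lie in
$\delta\mathbb Z\cap[-M\delta,M\delta]$, and otherwise they are at distance at
least $\delta$.

Add a third block with a single constraint, depending on a rational $B>0$. In
case~(a), take $u_{k-1}=-B$ and require $y_k^+\ge2B$. In the other cases, use no
input and require $y_k\ge B$. By \eqref{eq:gram}, the least $\|w\|^2$ is,
respectively,
\[
\frac{B^2(3+t)^2}{2+(1+t)^2}=B^2\Bigl(3-\frac{2t^2}{3+2t+t^2}\Bigr)
\qquad\text{or}\qquad\frac{B^2}{\varrho_0+9t^2}.
\]
Each has the form $B^2(\omega_0-\omega_1t^2+\mathcal O(|t|^3))$, with positive
rational constants $\omega_0,\omega_1$. Choose $B$ with
$|B^2\omega_1-2\kappa|\le\delta$.

Place the three blocks one after another, after time $4d$. Precede each by $2d$
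steps with no input and no constraint, so that the blocks involve disjoint sets
of inputs and innovations. The horizon is $K=\mathcal O(n)$. Let $E(t)$ be the
least $\|w\|^2$ for which the nominal system meets all the constraints, and put
$E_0=B^2\omega_0+v_\gamma+v_{\gamma'}$. Then
\[
\bigl|E(t)-E_0-\Delta_\gamma(t)-\Delta_{\gamma'}(t)\bigr|\le\Gamma\delta^3
\qquad(|t|\le M\delta).
\]
For a positive instance, $\Delta_\gamma+\Delta_{\gamma'}$ has a zero. For a
negative one, it is everywhere at least $\delta^2/\Gamma$. We may therefore fix
$\delta$ with $\Gamma\delta\le1$, and a rational $\epsilon\in(0,1]$, both of
$\mathcal O(\ell)$ bits, so that
\begin{equation}\label{eq:gap}
\min_{|t|\le M\delta}E(t)\ \
\begin{cases}\le E_0+\epsilon&\text{for a positive instance,}\\
\ge E_0+4\epsilon&\text{for a negative instance.}\end{cases}
\end{equation}
The number $E_0$, and all inputs and bounds of the three blocks, are
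$\mathcal O(1)$.

\paragraph{Step 4: calibration of the system.}
For $y=(y^+,y^-)$ put $y^0=(y^++y^-)/2$. A triple $p=(p^+,p^-,p^0)$ with
$2p^0\ge p^++p^-$ defines a triangle, possibly reduced to a point, and a penalty
for leaving it:
\begin{gather*}
T=\{y:\ y^+\ge p^+,\ y^-\ge p^-,\ y^0\le p^0\},\\
\viol(y)=\tfrac12(p^+-y^+)_++\tfrac12(p^--y^-)_++(y^0-p^0)_+ .
\end{gather*}
We assign a triple $p_k$, and hence $T_k$ and $\viol_k$, to every time $k$.

For $k>4d$ the triples express the constraints of Step~3. In case~(a), those
constraints bound $y^+$ or $y^-$ from below, or prescribe both. In the other
cases they confine the scalar output to an interval, which we write as
$[p^+,p^0]$ with $p^-=p^+$. Missing bounds are set to $\pm R_0$. The constant
$R_0$ is large enough that these bounds hold for every nominal trajectory with
$\|w\|^2\le E_0+1$.

For the initial times, set $T_0=\{0\}$, $u_0=U$ and $u_{2d}=-U$, the other inputs
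being zero. For $1\le l\le2d$, let $T_l$ be the smallest triangle of the above
form containing the segment
\[
\{U\,G(t)A_0^{l-1}\ee_d:\ |t|\le M\delta\},
\]
and let $T_{2d+l}$ be the smallest containing its negative. These triangles are
points unless $l=d-1$, and they equal $\{0\}$ for $l>d$.

Now let $\Theta$ be an arbitrary admissible parameter, let
$y_k=(b_k(2),b_k(-2))$, and consider
\[
\mathcal E=\sum_k\|w_k\|^2+U\sum_k\viol_k(y_k).
\]
Every nominal system is of this form. For a positive instance, \eqref{eq:gap}
therefore supplies a solution with $y_k\in T_k$ for all $k$ and
$\mathcal E\le E_0+\epsilon$; its innovations vanish during the first $4d$ steps.

\begin{lemma}\label{lem:calib}
For a sufficiently large $U=2^{\mathcal O(\ell)}$, a negative instance has
$\mathcal E>E_0+3\epsilon$ for all $\Theta$ and $w$.
\end{lemma}

\begin{proof}
Suppose that $\mathcal E\le E_0+3\epsilon$. Then $\|w\|=\mathcal O(1)$, and each
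inequality defining each $T_k$ holds up to $\mathcal O(1/U)$. In case~(c), the
conditions $z_0=0$ and $T_0=\{0\}$ give $\alpha,\beta=\mathcal O(1/U)$, and we
absorb these terms into the error. So we may take $y_k=Gz_k$ for a $2\times d$
matrix $G$, whose rows are equal in cases~(b) and~(c).

Since $\mathcal B$ is bounded, $z_l/U=A^{l-1}\ee_d+\mathcal O(1/U)$ for
$1\le l\le2d$. The matrix $(\ee_d,A\ee_d,\dots,A^{d-1}\ee_d)$ has bounded entries
and determinant $\pm1$. Hence $(z_1,\dots,z_d)/U$ has a bounded inverse. The sets
$T_l/U$ are bounded, so $G=\mathcal O(1)$.

Put $\chi_l=GA^{l-1}\ee_d$. Then $\chi_l=\mathcal O(1/U)$ for $d<l\le2d$, while
$\chi_d$ is within $\mathcal O(1/U)$ of the non-zero vector $G(0)\ee_1$. The
Cayley--Hamilton theorem gives
\[
\chi_{l+d}+\sum_{j=1}^da_j\chi_{l+d-j}=0 .
\]
Taking $l=d,d-1,\dots,1$ in turn yields $a_l\chi_d=\mathcal O(1/U)$, and hence
$A=A_0+\mathcal O(1/U)$.

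It follows that, for $1\le l\le d$, both $z_l/U$ and $-z_{2d+l}/U$ equal
$\ee_{d+1-l}+\mathcal O(1/U)$. Every column of $G$ except the second is therefore
within $\mathcal O(1/U)$ of its nominal value. The second column $(g^+,g^-)$ lies
in $T_{d-1}/U$ and its negative lies in $T_{3d-1}/U$, to the same accuracy. In
case~(a) these conditions give $g^++g^-=2$ and $g^\pm\ge1-M\delta$. In the other
cases they give $|g^\pm|\le M\delta$. Hence $G=G(t)+\mathcal O(1/U)$ for some
$|t|\le M\delta$.

Drive the nominal system with this $t$ by the same $u$ and $w$. Since $A_0^d=0$,
we have $\|A^d\|=\mathcal O(1/U)$, and so
\[
\sum_{l\ge0}\|A^l-A_0^l\|=\mathcal O(1/U),\qquad\sum_{l\ge2d}\|A^l\|=\mathcal O(1/U^2).
\]
For $k>4d$, the two large impulses enter $z_k$ only through powers $A^l$ with
$l\ge2d$. The outputs of the two systems at those times thus differ by
$\mathcal O(1/U)$, and the nominal system meets each constraint of Step~3 up to
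that error. The Gram matrix of the constrained outputs has least eigenvalue
bounded below, so a change in $w$ of norm $\mathcal O(\sqrt K/U)$ repairs them
all. Thus $E(t)\le E_0+3\epsilon+\mathcal O(\sqrt K/U)$, which contradicts
\eqref{eq:gap} for large $U$.
\end{proof}

\paragraph{Step 5: the marginals and the threshold.}
Take the grid $\{-3,\dots,3\}$ and
$\mu_0=\frac14\delta_{-2}+\frac12\delta_0+\frac14\delta_2$, where $\delta_x$ is
the point mass at $x$. Put $p_k(\pm2)=p_k^\pm$, $p_k(0)=p_k^0$, and $p_k(x)=0$ for
odd $x$. Let $R\ge1$ bound all the $|p_k(x)|$, and suppose $\sigma KR<1$.

Obtain $\mu_{k+1}$ from $\mu_k$ by moving the fraction $\sigma|p_k(x)|$ of the
mass at each $x$ to $x+\sgn p_k(x)$. Mass moves only from even atoms to adjacent
odd ones, so this coupling is monotone. Its vector $D$ is
$\sigma\mu_k\odot p_k$. Moreover $\mu_k\ge(1-\sigma KR)\mu_0$, and hence
$\|\mu_k-\mu_0\|_1\le2\sigma KR$.

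Use the inputs $\sigma u_k$ and, for the moment, the drift weight
$\lambda'=\sigma U\lambda_w$, which is at most $1/36$ for small $\sigma$. Measure
states, innovations, drifts and $(\alpha,\beta)$ in units of $\sigma$. By
Lemma~\ref{lem:pin}, the objective of \eqref{eq:opt} is
$c_0+\lambda_w\sigma^2\mathcal E_\sigma$. Here $c_0$ is the total cost of the
monotone couplings and
\[
\mathcal E_\sigma=\sum_k\|w_k\|^2+U\sum_k\sum_x\mu_k(x)\,|p_k(x)-b_k(x)| .
\]
The drift is affine in $x$, so $b_k(0)=y_k^0$. The identity $|s|=s+2(-s)_+$ gives
\[
\tfrac14|y^+-p^+|+\tfrac14|y^--p^-|+\tfrac12|p^0-y^0|
=\tfrac14(2p^0-p^+-p^-)+\viol(y).
\]
Replacing each $\mu_k$ by $\mu_0$ would therefore turn $\mathcal E_\sigma$ into
$\mathcal E+c_1$, where $c_1=\frac U4\sum_k(2p_k^0-p_k^+-p_k^-)$. All the terms of
$\mathcal E_\sigma$ are non-negative, so for every $\Theta$ and $w$,
\[
\mathcal E_\sigma\ge(1-\sigma KR)(\mathcal E+c_1).
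\]
At the solution exhibited for a positive instance, $|b_k(x)|=\mathcal O(R)$ on
the grid, and so
$\mathcal E_\sigma\le\mathcal E+c_1+\mathcal O(\sigma UK^2R^2)$.

Choose $\sigma$, of $\mathcal O(\ell)$ bits, so small that this last error and
$\sigma KR\,(E_0+3\epsilon+c_1)$ are both at most $\epsilon/2$. Set
\[
V=c_0+\lambda_w\sigma^2(c_1+E_0+2\epsilon).
\]
By Step~4, $\OPT<V$ for a positive instance and $\OPT>V$ for a negative one.

Finally, multiply the grid by $\lambda'/\lambda$. The matrix $C$ is unchanged,
and each of the three drift models is closed under the corresponding change of
units. The slack is multiplied by $\lambda'/\lambda$. The new instance therefore
has the same value with the prescribed weight $\lambda$. All its data have
polynomial length, and Theorem~\ref{thm:fixed} follows. \qed

\section{Proof of the hardness theorem for the deterministic system}\label{app:det}

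Deciding whether a graph on $v$ vertices has a clique of size $r\le v$ is
NP-complete \citep{Karp} and W[1]-hard with parameter $r$ \citep{DF}. Under the
Exponential Time Hypothesis it cannot be done in time $f(r)v^{o(r)}$
\citep{CHKX}. It therefore suffices for the lower bounds to build, in polynomial
time, an equivalent instance with $q=\mathcal O(r)$ whose numerators and
denominators are bounded by a polynomial in $v$.

By Assumption~\ref{ass:B}, fix an integer $T\ge1$ and a rational $\rho<1$ with
$[-1/T,1/T]\subseteq\mathcal B\subseteq[-\rho,\rho]$. After rescaling the grid, as
at the end of Appendix~\ref{app:fixed}, we may assume $\lambda\in\{1,\infty\}$.

\paragraph{Step 1: a cone which meets a parabola only at cliques.}
The parabola is used as by \citet{PV} and \citet{Matsui}. We spend only four
variables on each digit in a large base, in the manner of deformed products
\citep{AZ}. Non-edges are excluded by convex position, a familiar device in
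parameterised geometry \citep{GKR}.

\begin{lemma}\label{lem:cone}
Let $n=4r+4$. One can compute in polynomial time an integer $M$ and a
non-negative integer matrix $R$ with $n$ columns, with $M$ and all entries
polynomially bounded in $v$, such that the cone
$\mathcal K=\{\xi\in\R^n:\one^\top\xi=0,\ R\xi\ge0\}$ has the following
properties.
\begin{itemize}
\item[\textup{(i)}] $\|\xi\|_\infty\le M\xi_1$ on $\mathcal K$.
\item[\textup{(ii)}] There is $\xi\in\mathcal K$ with $\xi_1=1$ and
$\xi_3=\xi_2^2$ if and only if the graph has a clique of size $r$. In that case
there is one with $\xi_2\ge T$.
\end{itemize}
\end{lemma}

\begin{proof}
Name the vertices $0,\dots,v-1$. For a vertex $x$ define the affine map
\[
\Lambda_x(\tau,\sigma)=\Bigl(\frac{3x+\tau}{3v},\ \frac{9x^2+6x\tau+\sigma}{9v^2}\Bigr).
\]
It maps $[0,1]^2$ into itself and preserves the parabola $\sigma=\tau^2$. Let
\[
\mathcal Q=\conv\bigl\{(x,\,x^2,\,p,\,\Lambda_x(p)):\ x\text{ a vertex},\ p\in[0,1]^2\bigr\}\subset\R^6 .
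\]
This is the hull of $4v$ points whose coordinates are multiples of $1/(9v^2)$ and
at most $v^2$. The dimension is fixed, so Cramer's rule gives in polynomial time a
description of $\mathcal Q$ by inequalities with polynomially bounded integer
coefficients.

Take variables $\xi_2,\xi_3$, and $x_j,y_j,p_j=(\tau_j,\sigma_j)$ for
$1\le j\le r$. With $p_0=(0,0)$, impose
\begin{gather}
(x_j,y_j,p_{j-1},p_j)\in\mathcal Q,\qquad\xi_2=T+\tau_r,\qquad\xi_3=T^2+2T\tau_r+\sigma_r,\notag\\
(y_i-2sx_i+s^2)+(y_j-2s'x_j+s'^2)\ge1 .\label{eq:nonedge}
\end{gather}
The last inequality is imposed for all $i<j$ and all ordered pairs $(s,s')$ of
equal or non-adjacent vertices.

Put $\Delta_j=\sigma_j-\tau_j^2$, so that $\xi_3-\xi_2^2=\Delta_r$. Since each
$\Lambda_x$ is affine, the $j$th point of $\mathcal Q$ is the expectation of
$(X,X^2,p^X,\Lambda_X(p^X))$ for some random vertex $X$ and some points
$p^x=(\tau^x,\sigma^x)\in[0,1]^2$. Hence
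\[
9v^2\Delta_j=\Delta_{j-1}+\Var(3X+\tau^X)-\Var(\tau^X).
\]
For $x\ne x'$ we have $|3x+\tau^x-3x'-\tau^{x'}|\ge2>|\tau^x-\tau^{x'}|$. A
variance is half the mean squared difference of two independent copies. So the
difference of the two variances is non-negative, and it vanishes only if $X$ is
constant. As $\Delta_0=0$, all $\Delta_j$ are non-negative, and $\Delta_r=0$
forces every $x_j$ to be a vertex with $y_j=x_j^2$. Then \eqref{eq:nonedge} says
that these vertices form a clique. Conversely, a clique gives a solution with
$y_j=x_j^2$, $p_j=\Lambda_{x_j}(p_{j-1})$, $\Delta_r=0$ and $\xi_2\ge T$.

Multiply all constant terms by a new variable $\xi_1$. Add a last variable equal
to minus the sum of all the others, so that $\one^\top\xi=0$. Add the inequalities
in~(i), with a polynomial $M$ large enough to retain the solutions just
described. Write every other equation as two inequalities. Adding a large multiple
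of $\one^\top$ to each row makes the matrix non-negative without changing
$\mathcal K$.
\end{proof}

\paragraph{Step 2: conditions on the system.}
Take $q=2n$, and write $H=h\in\R^{2n}$ and $t=-a$. Use the inputs $u_0=1$,
$u_1=u_2=0$ and $u_k=1$ for $k\ge3$. Then $z_{k+1}=tz_k+u_k$, so
\begin{equation}\label{eq:z}
(z_1,z_2,z_3)=(1,t,t^2),\qquad1-\rho\le z_k\le\frac1{1-\rho}\quad(k\ge4).
\end{equation}
The bounds follow by induction: for $k\ge4$, $z_k$ lies in $[1,1/(1-\rho)]$ if
$t\ge0$ and in $[1-\rho,1]$ if $t<0$.

Let $\theta=(1-\rho)/M$. Define $m_k\in\mathbb Z_{\ge0}^{2n}$ and $\gamma_k$ as
follows.
\begin{itemize}
\item For $k=1,2,3$, take $m_k=\ee_k$ and $\gamma_k=\theta$. All other $\gamma_k$
are zero.
\item Take $m_4=(\one,0)$, with two blocks of length $n$.
\item For $5\le k<K$, let $m_k$ run through the vectors $(R_l,R_l)$, where $R_l$
is a row of $R$. This defines $K$.
\item Take $m_0=m_K=0$.
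\end{itemize}
The marginals will impose, for $0\le k<K$,
\begin{equation}\label{eq:system}
\sum_{i=1}^{2n}m_k[i]\,z_kh_i=\gamma_k,\qquad\sum_{i>n}m_k[i]\,z_kh_i\le0 .
\end{equation}

Suppose the graph has a clique of size $r$. Take $\xi$ from
Lemma~\ref{lem:cone}(ii), $t=1/\xi_2$ and $h=\theta(\xi,-\xi)$. Then
$-t\in\mathcal B$, \eqref{eq:system} holds, and $|z_kh_i|\le1$ for all $k$ and
$i$.

Conversely, suppose that a sequence of admissible $(t,h)$ satisfies
\eqref{eq:system} with errors tending to zero. Put $\xi=(h_1,\dots,h_n)/\theta$.
By \eqref{eq:z},
\[
\xi_1\to1,\qquad t\xi_2\to1,\qquad t^2\xi_3\to1,\qquad\one^\top\xi\to0,\qquad R\xi\ge-o(1).
\]
The last relation comes from subtracting the inequality in \eqref{eq:system} from
the equation. The sequence $\xi$ is bounded. Otherwise a limit point of
$\xi/\|\xi\|$ would be a non-zero element of $\mathcal K$ with first coordinate
zero, contrary to~(i). A limit point of $\xi$ lies in $\mathcal K$ and has
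$\xi_1=1$ and $\xi_3=\xi_2^2$. So the graph has a clique of size $r$.

\paragraph{Step 3: the marginals.}
Take the integer grid on $[-10n,10n]$ and the basis
$\varphi_i(x)=\one\{|x|=2i-1\}$, $1\le i\le2n$. The drift is $z_kh_i$ at
$\pm(2i-1)$ and zero at every even atom. With $\pi_k=(k+1)/(K+2)$, let
\[
\mu_k^0=\frac{1-\pi_k}2\,(\delta_{-2n}+\delta_{6n})
+\frac{\pi_k}4\,(\delta_{-6n}+2\delta_{2n}+\delta_{10n}).
\]
The integrals of $x$ and of $(x-2n)_+$ against $\mu_k^0$ do not depend on $k$. Let
$\psi_k$ be the sum of $\sum_im_k[i](\delta_{2i-1}+\delta_{1-2i})$ and the unique
signed measure on $\{-6n,2n,10n\}$ for which
\[
\int d\psi_k=0,\qquad\int x\,d\psi_k=2\sum_{l<k}\gamma_l,\qquad\int(x-2n)_+\,d\psi_k=0 .
\]
Let $\epsilon$ be the reciprocal of a polynomially bounded integer with
$\epsilon\|\psi_k\|_1\le1/(8(K+2))$ for all $k$. Set
$\mu_k=\mu_k^0+\epsilon\psi_k$. These are probability vectors, because
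$\pi_k/4\ge1/(4(K+2))$. They have a common denominator which is polynomial in
$v$.

Every $P\in\Pi(\mu_k,\mu_{k+1})$ satisfies
\[
\sum_xD(P)_x=2\epsilon\gamma_k,\qquad
\sum_{x>2n}D(P)_x\le\call_{\mu_{k+1}}(2n)-\call_{\mu_k}(2n)=0 .
\]
The corresponding sums of $\mu_k\odot b_k$ are $2\epsilon$ and $\epsilon$ times
the left-hand sides of \eqref{eq:system}. Thus a coupling with slack $s$ forces
\eqref{eq:system} at step $k$ up to an error $s/\epsilon$.

Conversely, suppose that \eqref{eq:system} holds and $|z_kh_i|\le1$. Let $\eta$ be
the image of $\mu_k$ under $x\mapsto x+b_k(x)$. We verify \eqref{eq:strassen} for
$\eta$ and $\mu_{k+1}$. Their means agree by the equation in \eqref{eq:system}.
Both are supported in $[-6n,10n]$, so $f=\call_{\mu_{k+1}}-\call_\eta$ vanishes
outside $(-6n,10n)$. No atom crosses $2n$, so $f(2n)\ge0$ by the inequality in
\eqref{eq:system}. Moreover,
\[
\mu_{k+1}-\eta=\frac{\delta_{-6n}-2\delta_{-2n}+2\delta_{2n}-2\delta_{6n}+\delta_{10n}}{4(K+2)}+\psi,
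\qquad\|\psi\|_1\le\frac1{4(K+2)} .
\]
Away from the atoms, $f'(s)=-(\mu_{k+1}-\eta)((s,\infty))$. Hence $f$ is
non-decreasing on $[-6n,-2n]$ and on $[2n,6n]$, and non-increasing on $[-2n,2n]$
and on $[6n,10n]$. So $f\ge0$ everywhere, and a coupling with zero slack exists.

\paragraph{Step 4: the threshold.}
Put $V=(M_2(\mu_K)-M_2(\mu_0))/S$, where $S=400n^2$. The vector $\mu_k\odot b_k$
is an even function of $x$, so $\sum_xx\,\mu_k(x)b_k(x)=0$. By \eqref{eq:cost},
couplings with total slack $s$ satisfy
\[
\Bigl|\sum_k\inner C{P_k}-V\Bigr|\le\frac{2\cdot10n}{S}\,s=\frac{s}{20n}.
\]
If there is a clique of size $r$, Steps~2 and~3 give a solution with $s=0$ and
value $V$. Conversely, suppose $\OPT\le V$. For $\lambda=1$ the objective is at
least $V+s/2$, so $s\to0$ along a minimising sequence. For $\lambda=\infty$ there
is a solution with $s=0$. In both cases Steps~3 and~2 give a clique. Since
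$q=8r+8$, all the hardness claims follow.

\paragraph{Membership in NP.}
We use a basis as the certificate, as do \citet{BCLL}. For fixed $a$, the problem
is a linear programme in $H$, the couplings and the slacks, with non-negative
objective. In standard form, its matrix has entries polynomial in $a$, and
whenever it is feasible it has a basic optimal solution. There are finitely many
square submatrices. Hence $\OPT\le V$ if and only if, for one of them, the
associated basic solution has infimal value at most $V$ over those
$a\in\mathcal B$ at which it is defined and feasible. By Cramer's rule, this is a
statement about univariate polynomials of polynomial degree and size. The fact
quoted at the start of Appendix~\ref{app:poly} decides it in polynomial time. This
completes the proof of Theorem~\ref{thm:det}. \qed

\section{Proofs: the polynomial cases}\label{app:poly}

We use the following standard fact \citep[Chs.~13--14]{BPR}. Consider $s$
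polynomials of degree at most $D$ in $m$ variables, with integer coefficients of
at most $\tau$ bits, where $s,D\ge2$. In time
$(sD)^{\mathcal O(m)}\tau^{\mathcal O(1)}$ one can list all the sign vectors they
realise. Within the same bound one can decide a sentence in these variables with
two blocks of quantifiers, whose quantifier-free part is a Boolean combination,
of size polynomial in $s$, of sign conditions on them.

A \emph{cell} is the set on which a given sign vector is realised. The infimum of
a function $J$ over a cell is at most $V$ if and only if, for every $\epsilon>0$,
some point of the cell has $J<V+\epsilon$. For a polynomial or rational $J$ this
is a sentence of the kind above.

\paragraph{Proof of Theorem~\ref{thm:poly}(i).}
With $w\equiv0$, each $t_{ki}=x_i+b_k(x_i)$ is a polynomial in $\Theta$ of degree
at most $K$, whose coefficients have polynomial length. The number of variables is
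$m=d(q+1)$ in the bilinear model and $m=2d+2$ in the intercept-shift model. These
polynomials can be expanded in time $L^{\mathcal O(m)}$.

First list the cells of the $KN^2$ polynomials $t_{ki}-x_j$ together with the
affine functions defining $\mathcal B$. Keep those on which $a\in\mathcal B$.

Suppose $\lambda<\infty$. On each such cell, every $\Psi_{\tau,j}(b_k)$ is a known
polynomial in $\Theta$. For each $k$, fewer than $2N$ values of $\tau$ need be
considered. Subdivide the cell by the signs of the $\mathcal O(KN^3)$ differences
$\Psi_{\tau,j}(b_k)-\Psi_{\tau,j'}(b_k)$. This produces $L^{\mathcal O(m)}$ cells
in all. On each of them, Proposition~\ref{prop:closed} expresses the whole
objective, including $\lreg\|\Theta\|^2$, as one polynomial. We have $\OPT\le V$
if and only if its infimum on some cell is at most $V$.

Suppose $\lambda=\infty$. On each cell of the first list, condition
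\eqref{eq:strassen}, tested at the grid points, is a system of polynomial
equations and inequalities. Where it holds, \eqref{eq:cost} expresses the
objective as a polynomial, and the same test applies. In both cases the time is
$L^{\mathcal O(m)}$. \qed

\paragraph{Proof of Theorem~\ref{thm:poly}(ii).}
Let $\Phi$ be the matrix with rows $\varphi(x_i)^\top$. The states after time zero
are unconstrained, so
\[
\OPT=F_0(0)+\inf_H\ \sum_{k\ge1}\ \min_{z\in\R^d}F_k(\Phi Hz).
\]
Only the range of $H$ matters, and we may assume $d\le q$.

Apply the two subdivisions above to the function $y\mapsto F_k(\Phi y)$ on
$\R^q$. They list polynomially many affine functions $g_{kl}^\top y+f_{kl}$, one of
which agrees with it at any given point. Each arises from \eqref{eq:closed} by
choosing one term in every maximum and every positive part, and so is a global
minorant. Thus $F_k(\Phi y)=\max_l(g_{kl}^\top y+f_{kl})$. Since $F_k\ge0$,
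linear programming duality gives
\[
\min_zF_k(\Phi Hz)=\max\Bigl\{\sum_l\theta_lf_{kl}:\ \theta\ge0,\ \sum_l\theta_l=1,\
\sum_l\theta_lH^\top g_{kl}=0\Bigr\}.
\]
The dual has $d+1$ equations. Its maximum is attained at a basic solution, given
by a non-singular square submatrix of order at most $d+1$. There are polynomially
many such submatrices. By Cramer's rule, each gives a candidate $\theta(H)$ which
is a rational function of bounded degree.

Whether a candidate is defined and feasible, and how two candidates compare in
value, is determined by the signs of polynomially many polynomials in the at most
$q^2$ entries of $H$. List the cells of these polynomials for all $k$ together.
On each cell the objective is a known sum of at most $K$ rational functions of
bounded degree. Clear the denominators, whose signs are constant on the cell, and
compare the infimum with $V$. For fixed $q$ the total time is polynomial. \qed

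\end{document}
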